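\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RB}{R_{\mathrm B}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Irr}{\operatorname{Irr}}
\newcommand{\Cyc}{\operatorname{Cyc}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}

\title{Regular Comparison Graphs of Large Girth Are Bayes Optimal to All Orders in the Degree for the BTL Model with Log-Normal Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of choosing which pairs to compare in the Bayesian Bradley-Terry-Luce (BTL) model, when the schedule is fixed in advance and the budget allows $d$ comparisons per item on average. For log-normal skills and squared error loss, the best Bayes risk per item is of order $1/d$. We prove that, for every $A$ and all sufficiently large integers $d$, a simple $d$-regular graph with few short cycles attains this optimum up to an additive error $d^{-A}$. The competing designs may have any size, unbalanced degrees and repeated comparisons. The same holds for Gamma priors whose shape exceeds an absolute constant times $A^2$. Under these assumptions we also prove a converse, which bounds the excess risk of any design from below by its irregularity and its short cycles. In particular, planar designs are suboptimal. The proofs bound the Bayes risk by the displacement of a Langevin diffusion started at the true skills, and follow this bound along a tower of random two-fold covers of the graph.
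\end{abstract}

\section{Introduction}
Whoever runs a tournament, a preference survey or a model leaderboard must decide which pairs to compare. When there are many items, each can take part in only a limited number of comparisons, and the choice of the \emph{comparison graph} affects how well the items can be scored. We study this choice in the Bradley-Terry-Luce (BTL) model \cite{BT} with independent priors on the skills, such as the Gamma priors of \cite{CD}.

Alsan, Prasad and Tan \cite{APT} derived lower bounds on the Bayes risk of this model and optimized them over graphs. Their information-theoretic bound depends only on the degrees, so that all regular graphs tie. They asked whether such conclusions can be confirmed by matching upper bounds, and whether finer properties of a graph, such as planarity, affect the risk.

The frequentist theory relates the error to the graph Laplacian \cite{HOX,Shah,HOS,HLX,YM}. In particular, \cite{Shah} identifies families of graphs that are optimal up to constant factors. The exact leading constant is known for Erd\H{o}s-R\'enyi graphs whose degree grows with the number of items \cite{GSZ}. Work on optimal design usually replaces the risk by a function of the Fisher information or of the Laplacian \cite{GS,KRS,OBO}. In the linear model these criteria are exact, and it is classical that short cycles in a regular design are harmful \cite{Paterson,McKay,BC}. This is the closest precedent for our result.

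The linear theory does not settle the BTL problem. As the linearization suggests, a cycle of length $\ell$ should cost about $d^{-\ell-1}$ when the degree is $d$. This is much smaller than the error made by linearizing the model. One must therefore show that the nonlinear part of the risk, although larger than the effect in question, is almost insensitive to the graph.

\subsection{Main Contributions}
We address two questions about the Bayes risk itself.
\begin{itemize}
\item[(q.1)] Which non-adaptive design is best when the budget is $d$ comparisons per item?
\item[(q.2)] Which features of a design make it worse, and can planar designs compete?
\end{itemize}
Theorem~\ref{thm:main} in Section~\ref{sec:main} answers (q.1) for large integers $d$, up to an error $d^{-A}$ per item: regular graphs with few short cycles are optimal. The exponent $A$ is arbitrary for log-normal priors, and can be taken of order $\sqrt a$ for Gamma priors of large shape $a$. The theorem is uniform in the number of items. It also charges explicit penalties for irregularity and for short cycles, from which we answer (q.2) in Section~\ref{sec:graph}.

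Several of our tools are borrowed. That the true parameter is an equilibrium configuration of the posterior is a standard observation \cite{ZK}. The random walk representation of a linearized Langevin flow comes from \cite{HS,DGI}. Random two-fold covers were studied in \cite{BL}, and covers were used to compare partition functions with their values on trees in \cite{Ruozzi,Csikvari}. Those comparisons lift a fixed model. In our problem the cover carries fresh skills and outcomes, and controlling this change is the main task. We do so by a Lindeberg-type replacement. The proofs of the propositions are in the Appendices.

\section{Preliminaries}
We write $\sigma(t)=1/(1+e^{-t})$ and $w=\sigma'$. Then $e^{-|t|}/4\le w(t)\le1/4$ and $|w'|\le w$. Inequalities between matrices are entrywise. For sets of vertices, $\one_S$ is the indicator vector and $K(S,S')=\one_S^TK\one_{S'}$. In this notation an edge stands for the set of its endpoints.

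\subsection{The Bayesian BTL Model}
\subsubsection{Designs and risk}
A \emph{design} is a loopless multigraph $G$ on $k$ items, with one edge for each of $n$ comparisons. Item $x$ has degree $d_x$ and skill $\Lambda_x=e^{\theta_x}$. The $\theta_x$ are independent with density $e^{-V}$. Given the skills, the outcomes are independent, and $x$ wins the comparison $e=xy$ with probability $\Lambda_x/(\Lambda_x+\Lambda_y)=\sigma(\theta_x-\theta_y)$. Let $W_{x,e}$ indicate this event, and let $W$ collect all outcomes.

Fix $\phi(t)=e^t$ to estimate the skills, as in \cite{APT}, or $\phi(t)=t$ to estimate their logarithms. The Bayes risk under squared error, and its optimal value per item, are
\begin{equation}
\RB(G):=\sum_x\E\Var(\phi(\theta_x)\mid W),\qquad
\rho_d:=\inf\Big\{\frac{\RB(G)}k:\ k\ge1,\ n\le \frac{dk}2\Big\}.
\end{equation}

\subsubsection{Choice of prior distributions}
The prior satisfies $(\mathrm P_\beta)$ if $V$ is smooth and, for some constant $C_V$,
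\begin{equation}
V''(t)\ge C_V^{-1}e^{-|t|},\qquad |V^{(j)}(t)|\le C_Ve^{|t|}\ \ (1\le j\le6),\qquad \E e^{\beta|\theta_x|}<\infty.
\end{equation}
Every log-normal prior on $\Lambda_x$ satisfies $(\mathrm P_\beta)$ for all $\beta$. The Gamma prior with shape $a$ and rate $b$ has $V(t)=be^t-at+\mathrm{const}$, and satisfies $(\mathrm P_\beta)$ for $\beta<a$.

\subsection{A Lower Bound on the Bayes Risk}
Fix $T>0$ and a threshold $\Delta$. Items of degree above $\Delta$ are \emph{frozen}, and the others are \emph{free}. Let $\mathcal G$ be generated by $W$ and the frozen skills. Starting from the true value $\theta(0)=\theta$, let the free coordinates evolve by
\begin{equation}\label{eq:sde}
\dd\theta_x(t)=\frac1d\Big[-V'(\theta_x(t))+\sum_{e=xy}\big(W_{x,e}-\sigma(\theta_x(t)-\theta_y(t))\big)\Big]\dd t+\sqrt{\frac2d}\,\dd B_x(t),
\end{equation}
where the $B_x$ are independent Brownian motions. This is the Langevin diffusion of the log-concave posterior given $\mathcal G$. It is stationary and reversible given $\mathcal G$, so $\theta(t)$ has the prior distribution for every $t$. Define
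\begin{equation}
Q(G):=\frac12\sum_{o\text{ free}}\E\big(\phi(\theta_o(T))-\phi(\theta_o)\big)^2,\qquad
F_o:=\E[\phi(\theta_o(T/2))\mid\theta,W].
\end{equation}
Reversibility gives $\E[\phi(\theta_o)\phi(\theta_o(T))]=\E F_o^2$. Hence
\begin{equation}\label{eq:gap}
\RB(G)\ge\sum_{o\text{ free}}\E\Var(\phi(\theta_o)\mid\mathcal G)=Q(G)+\sum_{o\text{ free}}\E\Var(F_o\mid\mathcal G)\ge Q(G).
\end{equation}
The first inequality is an equality when no item is frozen.

\section{Main Analytical Results}\label{sec:main}
\subsection{Optimality of Regular Graphs of Large Girth}
Put
\begin{equation}
\Irr(G):=\sum_x\min\{(d_x-d)^2,\ d\,|d_x-d|\}.
\end{equation}
Let $\Cyc_\ell(G)$ count the cycles of length $\ell$ whose vertices all have degree at most $2d$. Two parallel edges form a cycle of length $2$. The proof of the following theorem is given at the end of Section~\ref{sec:steps}.

\begin{thm}\label{thm:main}
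There is an absolute constant $C_*$ with the following property. Let $A\ge3$ be an integer, let $g=4A+8$, and let the prior satisfy $(\mathrm P_\beta)$ with $\beta=C_*A^2$. There are $c>0$ and $d_0$, depending only on $A$ and the prior, such that the following hold for all integers $d\ge d_0$.
\begin{enumerate}
\item Every design with $k$ items and $n\le dk/2$ comparisons satisfies
\begin{equation}\label{eq:lower}
\RB(G)\ge k\rho_d+c\,d^{-3}\Irr(G)+\sum_{\ell=2}^{A}d^{-\ell-1.1}\Cyc_\ell(G)-kd^{-A}.
\end{equation}
\item Every simple $d$-regular graph on $k$ items with at most $kd^{-g}$ cycles of length at most $g$ satisfies
\begin{equation}\label{eq:upper}
\RB(G)\le k\rho_d+kd^{-A}.
\end{equation}
\end{enumerate}
Moreover, $d\rho_d\to\E[\phi'(\theta_1)^2/\bar w(\theta_1)]$ as $d\to\infty$, where $\bar w(t):=\E w(t-\theta_2)$.
\end{thm}

\subsection{Decomposition of the Lower Bound}\label{sec:steps}
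We use the parameters
\begin{equation}
L=2A+4,\quad \kappa=d^{1/(C_1L)},\quad T=\kappa^3,\quad \varepsilon=d^{-1/2},\quad \mu=d^{-1/5},\quad \Delta=C_0d.
\end{equation}
The constant $C_0\ge2$ depends only on the prior and is chosen below. Unnumbered constants, including those in $O(\cdot)$, may depend on $A$ and the prior, and $d$ is always large. We write $X\lesssim Y$ if $X\le C\kappa^{C'L}Y$ with $C'$ an absolute constant. Only finitely many such estimates occur. We fix the absolute constant $C_1$ so large that each hidden factor is at most $d^{1/100}$, and then $C_*$ so large that $\beta\ge8$ and $\kappa^\beta\ge d^{2A+5}$.

\subsubsection{A truncated system}
Condition each $\theta_x$ on $|\theta_x|\le\log\kappa$, and each $B_x$ on $\sup_{t\le T}|B_x(t)|\le\kappa^2$. Draw the outcomes from these skills, and set
\begin{equation}
\xi_{x,e}=W_{x,e}-\sigma(\theta_x-\theta_y)=-\xi_{y,e},\qquad z_x=\chi\Big(\varepsilon\sum_{e\ni x}\xi_{x,e}\Big).
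\end{equation}
Here $\chi$ is smooth, equals the identity on $[-\kappa,\kappa]$, is bounded by $2\kappa$, and has its first four derivatives bounded by an absolute constant. For $0\le\zeta\le\varepsilon$, let $U_x=0$ at frozen items, and at free items let
\begin{equation}\label{eq:U}
U_x(t)=tz_x+\sqrt2B_x(t)-\int_0^t\Big[\zeta V'(\theta_x+\zeta U_x)+\sum_{e=xy}\frac{s_e}d\int_0^{U_x-U_y}w(\theta_x-\theta_y+\zeta r)\,\dd r\Big]\dd t'.
\end{equation}
The weights $s_e\in[0,1]$ equal $1$ unless stated otherwise. For $\zeta=\varepsilon$ and without truncation, $\theta+\varepsilon U(t)$ solves \eqref{eq:sde}. Define the \emph{nonlinear term} $N_o$ by
\begin{equation}
\Phi_o(\zeta):=\frac12\Big(\int_0^{U_o(T)}\phi'(\theta_o+\zeta r)\,\dd r\Big)^2,\qquad N_o:=\Phi_o(\varepsilon)-\Phi_o(0).
\end{equation}
Let $H=D-\Omega$ be the Laplacian with conductances $s_ew(\theta_x-\theta_y)/d$, restricted to the free items. Its diagonal part $D$ includes the edges to frozen items. With $f(r):=\int_0^Te^{-tr}\dd t$, define the \emph{return term} $\Gamma_o$ and two expectations:
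\begin{equation}
\Gamma_o:=\phi'(\theta_o)^2\big[f(H)(o,o)-f(D_o)\big],\qquad q_o:=\E[\phi'(\theta_o)^2f(D_o)],\qquad M_o:=\E[\Gamma_o+N_o].
\end{equation}
Let $q(j)$ be the value of $q_o$ for an item that meets $j$ distinct opponents once each.

\begin{prop}\label{prop:dec}
We have $d\,Q(G)=\sum_{o\text{ free}}(q_o+M_o)+O(kd^{-A})$. Also $q_o\ge q(d_o)$, with equality in simple graphs. There are $c_1,C_2>0$ depending only on the prior, and $\tau\ge c_1/d$, such that $q(d)\le C_2-1$ and
\begin{equation}\label{eq:convex}
q(j)\ge q(d)-\tau(j-d)+c\,(j-d)^2/d^2\qquad(0\le j\le\Delta).
\end{equation}
Finally, $q(d)$ converges to the limit stated in Theorem~\ref{thm:main}.
\end{prop}

\subsubsection{Cycles and degrees}
Let $G'$ be the multigraph induced on the $k'$ free items, with degrees $d'_x$. Let $P$ be its adjacency matrix divided by $d$. The \emph{trace} of a walk is the subgraph formed by its edges. Give a walk of length $\ell$ the weight $d^{-\ell}$. Let $\gamma_o$ be the total weight of the closed walks at $o$ in $G'$, of length at most $2L$, whose trace is not a tree. Put
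\begin{equation}
\gamma:=\sum_o\gamma_o,\qquad u:=\sum_{x\text{ free}}(d-d_x),\qquad v:=\sum_{x\text{ free}}(d_x-d)^2.
\end{equation}
The budget constraint gives $u\ge\sum_{x\text{ frozen}}(d_x-d)$, so that
\begin{equation}\label{eq:hubs}
\sum_{x\text{ frozen}}d_x\le2u,\qquad k-k'\le2u/\Delta,\qquad \Irr(G)\le v+du.
\end{equation}
Every finite multigraph has finite covers of arbitrarily large girth. Along such covers of $G'$, the value of $M_o$ converges to a limit $\bar M_o$ that depends only on the universal cover rooted at $o$ (Lemma~\ref{lem:N}). Let $m_*$ be this limit for the $d$-regular tree.

\begin{prop}\label{prop:lift}
If $n\le dk/2$, then
\[
\sum_{o\text{ free}}M_o\ge\sum_{o\text{ free}}\bar M_o+d^{-1/20}\gamma-d^{-1/10}\,u/d-O(kd^{-A}).
\]
If $G$ is simple and $d$-regular, then $\sum_oM_o\le km_*+d\gamma+O(kd^{-A})$.
\end{prop}

\begin{prop}\label{prop:deg}
We have $|m_*|\le d^{-1/3}$ and
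\[
\sum_{o\text{ free}}\bar M_o\ge k'm_*-d^{-1/10}\Big(\frac1d\Big|\sum_{x\text{ free}}(d'_x-d)\Big|+\frac1{d^2}\sum_{x\text{ free}}(d'_x-d)^2\Big).
\]
\end{prop}

\begin{prop}\label{prop:tight}
If $G$ is simple and $d$-regular, then $\RB(G)-Q(G)\le C\sqrt{k\,(d\gamma+kd^{-2A-2})}$.
\end{prop}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $Q_*=q(d)+m_*\le C_2$. By \eqref{eq:hubs}, $|\sum(d'_x-d)|\le3u$ and $\sum(d'_x-d)^2\le2v+4\Delta u$. Therefore \eqref{eq:gap} and Propositions~\ref{prop:dec}--\ref{prop:deg} give
\[
d\RB(G)\ge k'Q_*+\tau u+\frac{cv}{d^2}+d^{-1/20}\gamma-Cd^{-1/10}\Big(\frac ud+\frac v{d^2}\Big)-O(kd^{-A}).
\]
Choose $C_0=\max\{2,4C_2/c_1\}$. Then $(k-k')Q_*\le\tau u/2$, and for large $d$,
\begin{equation}\label{eq:almost}
d\RB(G)\ge kQ_*+c\,d^{-2}\Irr(G)+d^{-1/20}\gamma-O(kd^{-A}).
\end{equation}

Now let $G$ be as in part 2. The walks of length at most $2L=g$ through a given vertex have total weight $O(1)$, so $\gamma=O(kd^{-g})$. Propositions~\ref{prop:dec}, \ref{prop:lift} and \ref{prop:tight} give $d\RB(G)\le kQ_*+O(kd^{-A})$. Such graphs exist, so $d\rho_d=Q_*+O(d^{-A})$. This proves \eqref{eq:upper} and the limit. Inequality \eqref{eq:lower} follows from \eqref{eq:almost} and $\gamma\ge\sum_{\ell\le2L}d^{-\ell}\Cyc_\ell(G)$.
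\end{IEEEproof}

\subsection{Discussions}
\subsubsection{Tightness}
On the graphs of part 2, the lower bound $Q$ matches the Bayes risk up to $O(kd^{-A-1})$. This precision is what allows designs with the same leading term to be ranked. No relation between $d$ and $\log k$ is needed.

\subsubsection{Effect of priors}
The limit on $A$ for Gamma priors comes from truncating the skills, since a very weak item has polynomially small probability. We have not computed $C_*$ or $d_0$. The theorem makes no claim for small shapes, such as the value $a=5$ simulated in \cite{APT}.

\section{Effect of Graph Structure on the Bayes Risk}\label{sec:graph}
Throughout this section, $A$, the prior and $d$ are as in Theorem~\ref{thm:main}, and $n\le dk/2$. The first corollary is immediate from \eqref{eq:lower}.

\begin{cor}\label{cor:rigid}
If $\RB(G)\le k(\rho_d+d^{-A})$, then at most $Ckd^{3-A}$ items have degree different from $d$, and $\Cyc_\ell(G)\le2kd^{\ell+1.1-A}$ for $2\le\ell\le A$.
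\end{cor}

\begin{cor}\label{cor:planar}
If $G$ compares at most $3k$ distinct pairs, and in particular if it is planar, then $\RB(G)\ge k\rho_d+ckd^{-1.1}$ for large $d$.
\end{cor}
\begin{IEEEproof}
Let $n_0$ count the edges whose endpoints both have degree at most $2d$. Then $2n_0\ge dk-5\sum_x|d_x-d|$. If $n_0\le dk/4$, then $\sum_x|d_x-d|\ge dk/10$. Since $\min\{t^2,dt\}\ge dt/20-d^2/400$ for $t\ge0$, this gives $\Irr(G)\ge kd^2/400$. If $n_0>dk/4$, convexity gives $\Cyc_2(G)\ge(n_0^2/(3k)-n_0)/2\ge ckd^2$. In either case \eqref{eq:lower} applies.
\end{IEEEproof}

We obtain the following answers.
\begin{itemize}
\item[(a.1)] Up to $d^{-A}$ per item, every $d$-regular graph of girth above $4A+8$ is optimal. So is a uniformly random $d$-regular graph, with probability tending to one as $k\to\infty$ for fixed $d$, because its number of short cycles is bounded in probability \cite{Bollobas}.
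\item[(a.2)] Equal degrees are not sufficient. The cycle with $d/2$ comparisons per edge, which minimizes the information-theoretic bound of \cite{APT}, is suboptimal by Corollary~\ref{cor:planar}, as is every planar design. Degrees that typically deviate from $d$ by order $\sqrt d$ cost at least order $d^{-2}$ per item.
\end{itemize}

\section{Conclusions}
For log-normal priors and large integer $d$, regular graphs of large girth minimize the Bayes risk per item among non-adaptive designs, up to an error smaller than every power of $d$. For Gamma priors the same holds to an order that grows with the shape.

We have not proved exact optimality at a fixed $d$. Removing the term $kd^{-A}$ would require determining the sign of the effect of arbitrarily long cycles. Gamma priors of small shape and non-integer budgets are also left untreated.

\appendices
\section{Sensitivity Estimates}\label{app:sens}
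In this appendix the free items have degree at most $2\Delta$, so $\max_xD_x=O(1)$. The estimates are uniform over $|\theta_x|\le\log\kappa$, $|z_x|\le2\kappa$, continuous paths with $|B_x|\le\kappa^2$, and $s_e\in[0,1]$. Let $P_s\le P$ be the weighted adjacency matrix of the free items divided by $d$. Then $\kappa^{-2}P_s/4\le\Omega\le P_s$.

The matrix $K:=(H+T^{-1}I)^{-1}$ is symmetric and nonnegative, has row sums at most $T$, and depends only on $\theta$ and $s$. We write $\cK$ for a power $K^j$, where $j$ is an absolute constant that may increase from line to line.

\begin{lem}\label{lem:K}
\begin{enumerate}
\item $I\lesssim K$, $P_s\lesssim K$, and $e^{-tH}\lesssim K$ for $t\le2T$.
\item $K\lesssim I+PK$, and $\cK(x,y)\lesssim\sum_{\ell<2L}P^\ell(x,y)+\nu_x\nu_y$, where $\nu_x^2:=P^{2L}(x,x)$.
\item Changing the weights of two edges $e,e'$ multiplies $\cK(e,e')$ by a factor $\lesssim1$.
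\end{enumerate}
\end{lem}
\begin{IEEEproof}
We have $K=\int_0^\infty e^{-t/T}e^{-tH}\dd t$ and $e^{-tH}\ge e^{-t\max D}e^{t\Omega}$. Restricting the integral to $[t,t+1]$ gives part 1.

Next, $K=(D+T^{-1}I)^{-1}(I+\Omega K)\le T(I+PK)$. With part 1 this gives $\cK\lesssim I+P\cK$ for the same power, and by symmetry $\cK\lesssim I+\cK P$. Applying each inequality $L$ times yields $\cK\lesssim\sum_{\ell<2L}P^\ell+P^L\cK P^L$. Part 2 follows because $\|\cK\|_{\mathrm{op}}\lesssim1$.

For part 3, the change in $H$ is bounded in absolute value by $E=(\one_e\one_e^T+\one_{e'}\one_{e'}^T)/d$. The new resolvent is thus at most $\sum_{r\ge0}K(EK)^r$. Expand the $(e,e')$ entry of its $j$th power. A term with $r$ factors $E$ splits into $2^r$ products, each equal to $d^{-r}$ times $r+1$ numbers $K^i(S,S')\lesssim1$, with $i\le j$ and $S,S'\in\{e,e'\}$. At least one of these numbers is $K^i(e,e')\lesssim K^j(e,e')$. The sum over $r$ converges geometrically.
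\end{IEEEproof}

Let $S$ be a vertex or an edge. A derivative is \emph{located at} $S$ if it is one of the following: $\partial/\partial\theta_x$ or $\partial/\partial z_x$ for a free $x\in S$; a derivative in $B_x$, for such an $x$, in a direction bounded by $2\kappa^2$; or $d\cdot\partial/\partial s_e$ when $S=e$. We write $\partial_S$ for a product of one or two such derivatives.

\begin{lem}\label{lem:N}
We have $|U_x|\lesssim1$ and
\[
|N_o|\lesssim\varepsilon,\qquad \sum_o|\partial_SN_o|\lesssim\varepsilon,\qquad \sum_o|\partial_S\partial_{S'}N_o|\lesssim\varepsilon\,\cK(S,S').
\]
If two systems have the same graph and inputs within distance $R+2$ of $o$, their values of $\Gamma_o+N_o$ differ by $\lesssim(CT)^R/R!$.
\end{lem}
\begin{IEEEproof}
While $\zeta\|U\|_\infty\le1$, the mean value theorem turns \eqref{eq:U} into a linear equation for $U-\sqrt2B$ with source $\lesssim1$. Its propagator is substochastic, because $w\ge0$ and $V''\ge0$. Hence $|U_x|\lesssim1$, and by continuity $\zeta\|U\|_\infty\le d^{-1/3}$ on all of $[0,T]$.

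The linearization of \eqref{eq:U} is governed by a nonnegative diagonal matrix plus the Laplacian with conductances $s_ew(\theta_x-\theta_y+\zeta(U_x-U_y))/d$. These are within a factor $1\pm\iota$ of the conductances of $H$, where $\iota=3d^{-1/3}$. Comparing generators entrywise, the propagator over a time $t\le T$ is at most
\[
e^{2\iota t\max D}\,e^{-(1+\iota)tH}\lesssim K.
\]

Let $\partial$ be a product of at most one derivative in $\zeta$, at most two derivatives located at $S$, and at most two located at $S'$. We claim that, uniformly in time:
\begin{itemize}
\item[(a)] $|\partial U_x|\lesssim1$;
\item[(b)] $|\partial U_x|\lesssim\cK(x,S)$ if $\partial$ involves $S$ but not $S'$, and symmetrically;
\item[(c)] $\sum_x|\partial U_x|\lesssim\cK(S,S')$ if $\partial$ involves both.
\end{itemize}
We use induction on the order of $\partial$. The field $\partial U$ solves the linearized equation with a source. (A first variation of $B_x$ is subtracted from $\partial U_x$, which leaves a source $\lesssim K(\cdot,x)$.) The source at $x$ consists of vertex terms and, for each edge $e=xy$, terms of weight $s_e/d$. Each term is a coefficient $\lesssim1$ times a product of lower-order derivatives of $U_x$ and $U_y$. A derivative located at $S$ either falls on one of these factors or acts on an explicit parameter. In the latter case only terms touching $S$ survive, and $d\cdot\partial/\partial s_e$ replaces the weight of the edge $S$ by $1$.

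The source is therefore $\lesssim1$. In case (b) it is $\lesssim\cK(x,S)$, because $I,P_s\lesssim K$. In case (c) there are three kinds of terms. If one factor involves both locations, we use (c) for it and (a) for the others. If $d\cdot\partial/\partial s_e$ acts explicitly, say at $S$, all factors are evaluated on $S$, and (b) for $S'$ applies. Otherwise the term is bounded by a product of one bound for $S$ and one for $S'$, and summing over vertices and edges gives $\cK(S,S')$. The propagator preserves each of these three bounds, which proves the claim.

The same product rule applies to $\Phi_o$, and $N_o=\int_0^\varepsilon\partial_\zeta\Phi_o\,\dd\zeta$ gives the displayed estimates. Finally, the drift in \eqref{eq:U} couples only neighbors and is $O(1)$-Lipschitz in the supremum norm on the region visited. The same is true of $H$. Picard iteration gives the last assertion.
\end{IEEEproof}

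Call a free item \emph{light} if it is joined to each free item by at most $2\mu d$ edges. To a parameter $\alpha$ attach the vector $\pi_\alpha=(I+P)\one_x$ if $\alpha=\theta_x$, and $\pi_\alpha=\one_e/d$ if $\alpha=s_e$.

\begin{lem}\label{lem:G}
We have $\gamma_o\lesssim\Gamma_o$ when all weights are $1$, and always $0\le\Gamma_o\lesssim\max_yP(o,y)$. Moreover,
\[
\sum_{o\text{ light}}|\partial_\alpha\Gamma_o|\lesssim\mu\|\pi_\alpha\|_1,\qquad
\sum_{o\text{ light}}|\partial_\alpha\partial_{\alpha'}\Gamma_o|\lesssim\mu\,\pi_\alpha^T\cK\pi_{\alpha'}.
\]
In the second bound, $\alpha,\alpha'$ are either the skills of two distinct non-adjacent free items, or the weights of two distinct edges of a simple graph.
\end{lem}
\begin{IEEEproof}
Expanding $e^{-tH}$ by the number of jumps gives
\begin{equation}\label{eq:jumps}
e^{-tH}-e^{-tD}\ge e^{-t\max D}\sum_{\ell\ge1}t^\ell\Omega^\ell/\ell!,
\end{equation}
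which proves the lower bounds. Let $\omega_o$ be column $o$ of $\Omega$. Decomposing at the first and last jumps,
\[
\Gamma_o=\int_0^Th_o(t)\;\omega_o^Te^{-tH}\omega_o\,\dd t,\qquad h_o(t):=\phi'(\theta_o)^2\int_0^{T-t}re^{-rD_o}\dd r.
\]
Thus $\Gamma_o\lesssim\|\omega_o\|_\infty$.

Let $o$ be light, so that $\omega_o\le2\mu\one$. The symmetric matrix $E_\alpha=|\partial_\alpha H|$ satisfies $E_\alpha\one\lesssim\pi_\alpha$ and $|\partial_\alpha\omega_o|\le E_\alpha\one_o$. No edge depends on both parameters, so $\partial_\alpha\partial_{\alpha'}H=0$. Hence $|\partial_\alpha h_o|\lesssim\pi_\alpha(o)$ and $|\partial_\alpha\partial_{\alpha'}h_o|\lesssim\pi_\alpha(o)\pi_{\alpha'}(o)$. Duhamel's formula gives
\[
|\partial_\alpha e^{-tH}|\lesssim KE_\alpha K,\qquad
|\partial_\alpha\partial_{\alpha'}e^{-tH}|\lesssim KE_\alpha KE_{\alpha'}K+KE_{\alpha'}KE_\alpha K.
\]
In every term of the product rule that has an undifferentiated factor $\omega_o$, bound one such factor by $2\mu\one$. This gives $|\partial_\alpha\Gamma_o|\lesssim\mu(\cK\pi_\alpha)(o)$, and likewise for $\omega_o^Te^{-tH}\omega_o$. Since $\sum_o\omega_o\lesssim\one$, it also gives the second bound for all these terms.

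The remaining term is $(\partial_\alpha\omega_o)^Te^{-tH}\partial_{\alpha'}\omega_o$. For skills $\theta_x,\theta_y$, one of the two items, say $y$, differs from $o$. Then $|\partial_{\theta_y}\omega_o|\le2\mu\one_y$, and the sum over such $o$ is $\lesssim\mu\,\pi_{\theta_x}^TK\one_y$. For edges, the term vanishes unless they are $ox$ and $oy$ with $x\ne y$. It is then $\lesssim d^{-2}K(x,y)\lesssim d^{-3}$, by Lemma~\ref{lem:K} and simplicity, whereas $\pi_\alpha^T\cK\pi_{\alpha'}\gtrsim d^{-2}$.
\end{IEEEproof}

For a set $\cL$ of light items, put $\cM:=\sum_{o\in\cL}(\Gamma_o+N_o)$. An edge is absent when its weight and its noise $\xi$ are zero. Let $\delta_e$ denote the value with $e$ present minus the value with $e$ absent.

\begin{lem}\label{lem:toggle}
We have $|\delta_e\E[\cM\mid\theta]|\lesssim\mu/d$. If $e\ne e'$ and the graph with both edges present is simple, then $|\delta_e\delta_{e'}\E[\cM\mid\theta]|\lesssim\mu d^{-2}\cK(e,e')$. Here $\cK$ may be computed with each of $e,e'$ present or absent.
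\end{lem}
\begin{IEEEproof}
Add $e$ by first raising $s_e$ from $0$ to $1$ and then inserting its noise $\xi_e$. This noise is bounded by $1$, and has mean zero given $\theta$ and the other inputs. By Taylor's formula its effect is an average of second derivatives in $\xi_e$, each of which carries the factor $\varepsilon^2=1/d$. So $\delta_e$ is $O(1/d)$ times an average of derivatives $\partial_e$. Apply Lemmas~\ref{lem:N} and \ref{lem:G}, and part 3 of Lemma~\ref{lem:K}.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:dec}}
\begin{IEEEproof}
Couple the original and truncated systems by resampling only those skills and paths that violate the constraints. Keep every outcome whose two skills are unchanged. Call a free item $x$ \emph{bad} if its path, its skill or a neighbor's skill was resampled, or if $|\varepsilon\sum_e\xi_{x,e}|>\kappa$. By $(\mathrm P_\beta)$, Hoeffding's inequality and the Gaussian tail bound, this has probability at most $p:=Cd\kappa^{-\beta}=O(d^{-2A-4})$.

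Let $Y_x(t)$ be the difference between $\theta_x(t)$ and its truncated counterpart $\theta_x+\varepsilon U_x(t)$, taken at $\zeta=\varepsilon$. At good items both solve \eqref{eq:sde} from the same initial value. As $V'$ and $\sigma$ are increasing,
\[
\sum_{x\text{ good}}|Y_x(T)|\le\frac\Delta{4d}\int_0^T\sum_{y\text{ bad}}|Y_y(t)|\,\dd t.
\]
Stationarity and Lemma~\ref{lem:N} give $\E Y_y(t)^2\lesssim1$. By Cauchy-Schwarz, $\sum_x\E|Y_x(t)|\lesssim k\sqrt p$ for $t=0,T$. The function $\phi$ and its derivative are $\lesssim1$ on $[-\log\kappa-1,\log\kappa+1]$. The variables $\theta_o(0)$ and $\theta_o(T)$ fall outside this interval with probability at most $p$, and $\E\phi(\theta_o)^4<\infty$. Hence
\[
\Big|d\,Q(G)-\sum_o\E\Phi_o(\varepsilon)\Big|\lesssim kd\sqrt p,
\]
which is $O(kd^{-A})$.

For $\zeta=0$ we have $U(T)=f(H)z+\sqrt2\int_0^Te^{-(T-t)H}\dd B(t)$. Each coordinate is linear in $(z,B)$ with total coefficient mass $\lesssim1$. Undoing the truncation of $z$ and $B$ therefore changes $\E\Phi_o(0)$ by $O(e^{-c\kappa})$. Without that truncation, $z$ has mean zero and covariance $H$ given $\theta$, and $U(T)$ has covariance
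\[
Hf(H)^2+2\int_0^Te^{-2tH}\dd t=2f(H).
\]
Thus $\E\Phi_o(0)=q_o+\E\Gamma_o+O(e^{-c\kappa})$, which proves the decomposition.

Put $\psi(t)=\E[e^{-tw(\theta_o-\theta_y)/d}\mid\theta_o]$. Then $q(j)=\E[\phi'(\theta_o)^2\int_0^T\psi(t)^j\dd t]$. An opponent met $i$ times contributes a factor at least $\psi(t)^i$, by Jensen's inequality, so $q_o\ge q(d_o)$. The first and second differences of $q$ arise by inserting the factors $-(1-\psi)$ and $(1-\psi)^2$. For $|\theta_o|\le1$ and $1\le t\le2$, we have $1-\psi\ge c/d$ and $\psi^j\ge e^{-j/(2d)}$. Hence $\tau:=(q(d-1)-q(d+1))/2\ge c_1/d$, and the second differences are at least $c/d^2$ up to $\Delta$. This gives \eqref{eq:convex}.

Finally, for $d$ distinct opponents, $f(D_o)\le1/D_o\le d^{-1}\sum_y1/w(\theta_o-\theta_y)$. Since $\beta\ge8$, the variable $\phi'(\theta_o)^2f(D_o)$ is bounded in $L^2$, uniformly in $d$. This bounds $q(d)$. The limit follows from the law of large numbers for $D_o$, since $T,\kappa\to\infty$.
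\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:lift}}
\begin{IEEEproof}
\emph{Counting walks.} Call a closed walk \emph{odd} if it uses some edge an odd number of times. Let $\gamma_o^{\mathrm{odd}}\le\gamma_o$ be the total weight of the odd closed walks at $o$ of length at most $2L$.

A walk whose trace is not a tree has an odd closed segment. Indeed, at some step it uses a new edge to reach a vertex visited earlier, and the segment between the two visits uses that edge once. The extensions of a given segment to length at most $2L$ multiply its weight by $O(1)$ in total. Also, at most $(4\Delta)^L$ closed walks of length $2L$ at $x$ have a tree as their trace. Therefore
\begin{equation}\label{eq:walks}
\gamma\lesssim\sum_o\gamma_o^{\mathrm{odd}},\qquad \nu_x^2\le\gamma_x+O(d^{-L}).
\end{equation}

\emph{One cover.} Form a random two-fold cover $\tilde G$ of $G'$. Each vertex is replaced by two twins. Each edge is replaced, independently and uniformly, by one of the two matchings between the corresponding pairs of twins. Write $\bar x$ and $\bar e$ for the twins of a vertex $x$ and an edge $e$ of $\tilde G$. Let $\cL$ be a set of light items of $G'$. Its preimage is light, and defines $\cM$ on $\tilde G$.

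A walk from $x$ to $\bar x$ projects to a closed walk whose trace is not a tree, and $\nu_x$ does not increase in a cover. By Lemma~\ref{lem:K} and \eqref{eq:walks}, for all values of the skills,
\begin{equation}\label{eq:twin}
\cK(x,\bar x)\lesssim\gamma_x+d^{-L},
\end{equation}
where $\cK$ is computed in $\tilde G$ and $\gamma_x$ in $G'$.

First give twins identical skills, paths and noises. The solution of \eqref{eq:U} is then the lift of the solution on $G'$, so $N_o$ and $D_o$ are unchanged. Moreover $f(H)(o,o)=f(\tilde H)(o,o)+f(\tilde H)(o,\bar o)$. Thus $\sum_{o\in\cL}M_o(G')$ equals one half of $\E\cM$ with identical twins, plus the nonnegative quantity
\[
Z:=\sum_{o\in\cL}\E\big[\phi'(\theta_o)^2f(\tilde H)(o,\bar o)\big].
\]
By \eqref{eq:twin}, $Z\lesssim\gamma+kd^{-L}$. An odd closed walk at $o$ lifts to a walk from $o$ to $\bar o$ with probability $1/2$. By \eqref{eq:jumps}, the mean of $Z$ over the cover is therefore $\gtrsim\sum_{o\in\cL}\gamma_o^{\mathrm{odd}}$.

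We now make the inputs of twins independent, one pair at a time. For independent copies $X,X'$,
\[
\E F(X,X)-\E F(X,X')=\tfrac12\E\big[F(X,X)-F(X,X')-F(X',X)+F(X',X')\big],
\]
so each replacement is controlled by a mixed second derivative. We proceed in three stages.
\begin{enumerate}
\item Replacing a pair of paths costs $\lesssim\varepsilon\cK(x,\bar x)$, by Lemma~\ref{lem:N}.
\item Given the skills, which are still identical, replacing a pair of noises costs $\lesssim\varepsilon^3\cK(e,\bar e)$. Since $\varepsilon^2=1/d$ and $P\lesssim K$, the sum over edges is $\lesssim\varepsilon\sum_x\cK(x,\bar x)$.
\item For the skills we use $F(\theta)=\E[\cM\mid\theta]$, in which the noises are now conditionally independent. Their laws depend on $\theta$. A noise with winning probability $r$ takes the values $1-r$ and $-r$, and for any smooth $h$,
\[
\Big|\frac{\dd}{\dd r}\big[rh(1-r)+(1-r)h(-r)\big]\Big|=\Big|\int_{-r}^{1-r}h'-rh'(1-r)-(1-r)h'(-r)\Big|\le\sup_{[-1,1]}|h''|.
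\]
Hence $\partial/\partial\theta_x$ acts either directly, or through one edge $e\ni x$ as $O(1/d)$ times an average of derivatives $\partial_e$. No edge joins $x$ to $\bar x$. Lemmas~\ref{lem:N} and \ref{lem:G} give
\[
|\partial_{\theta_x}\partial_{\theta_{\bar x}}F|\lesssim\mu\big[(I+P)\cK(I+P)\big](x,\bar x)\lesssim\mu\,\cK(x,\bar x).
\]
\end{enumerate}
Summing with \eqref{eq:twin}, and writing $\tilde\cL$ for the preimage of $\cL$, we obtain
\begin{equation}\label{eq:onelift}
\Big|\sum_{o\in\cL}M_o(G')-\frac12\sum_{o\in\tilde\cL}M_o(\tilde G)-Z\Big|\lesssim\mu(\gamma+kd^{-L}).
\end{equation}

\emph{A tower of covers.} Iterate the construction to get $G_0=G',G_1,\dots,G_{d^2}$. Follow a walk of length $\ell$ up the tower, choosing the lift of its starting point uniformly. The number of distinct vertices it visits never decreases, and a trace that is a tree remains one. While the trace is not a tree, an odd closed segment opens with probability $1/2$, and the number of vertices then increases. This can happen at most $\ell$ times, so the expected number of levels at which the trace is not a tree is at most $2\ell$. It follows that
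\[
\sum_j2^{-j}\,\E\gamma(G_j)\le4L\gamma.
\]
A union bound over the $e^{O(d\log d)}$ walks of length at most $2d+1$ also shows that the ball of radius $d$ around a uniform lift of $o$ in $G_{d^2}$ is a tree, except with probability $e^{-cd^2}$. By Lemma~\ref{lem:N}, the mean of $M_o$ at the top level is $\bar M_o+O(d^{-A})$.

Apply \eqref{eq:onelift} at each level $j$, divide by $2^j$ and sum. Keeping only the first gain $Z$ for the lower bound, we find
\begin{equation}\label{eq:tower}
d^{-1/100}\sum_{o\in\cL}\gamma_o^{\mathrm{odd}}-d^{-1/6}\gamma-O(kd^{-A})\le\sum_{o\in\cL}\big(M_o(G')-\bar M_o\big)\le d\gamma+O(kd^{-A}).
\end{equation}
In a simple $d$-regular graph all items are free and light, so this proves the second assertion.

\emph{General designs.} Take $\cL=\{o:\gamma_o\le\mu^2\}$. These items are light, because $i$ parallel edges contribute $i(i-1)/d^2$ to $\gamma_o$. By \eqref{eq:hubs} and Lemma~\ref{lem:toggle}, deleting the edges to frozen items changes $\sum_{o\in\cL}M_o$ by $\lesssim\mu u/d$.

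For a free item $o\notin\cL$ we work directly in $G$. Lemmas~\ref{lem:N} and \ref{lem:G} give $\Gamma_o\gtrsim\gamma_o>d^{-2/5}$, whereas $|N_o|+|\bar M_o|\lesssim d^{-1/2}$. Hence $M_o(G)-\bar M_o\gtrsim\gamma_o\ge\gamma_o^{\mathrm{odd}}$. Adding these inequalities to \eqref{eq:tower} and using \eqref{eq:walks} proves the first assertion.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:deg}}
\begin{IEEEproof}
Lemmas~\ref{lem:N} and \ref{lem:G} give $|m_*|\lesssim\varepsilon$. Let $v'=\sum_x(d'_x-d)^2$. We first construct a regular graph close to $G'$.

Let each $x$ select $t_x=(d'_x-d)_+$ of its edges uniformly at random, independently of the other vertices. Let $r_y$ count the edges at $y$ selected by their other endpoint. Then $\E r\le Pt$, $\Var r_y\le\E r_y$ and $\sum_y\E r_y=\sum_xt_x\le v'$. So some selection has $\sum_yr_y^2\le Cv'$.

Delete the selected edges. The degree of $y$ becomes $d-b_y$, with $0\le b_y\le|d'_y-d|+r_y$. Take two copies of the result, and join the two copies of each $y$ by $b_y$ new edges. The graph $G^0$ so obtained is $d$-regular. It turns into two copies of $G'$ when the set $E_+$ of deleted edges is restored and the set $E_-$ of new edges is removed. If $m_y$ counts the edges of $E_+\cup E_-$ at $y$, then
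\begin{equation}\label{eq:edits}
|E_-|\le\|m\|_2^2\le Cv',\qquad |E_+|-|E_-|=\sum_x(d'_x-d).
\end{equation}

The graph $G^0\cup E_+$ has degrees at most $2\Delta$. Pass to an $h$-fold cover of it with large girth, which is simple, and let $\cL$ contain all items. Starting from the cover of $G^0$, switch the status of each edge above $E_+\cup E_-$ independently with probability $t$. Let $F(t)$ be the resulting mean of $\cM$, divided by $h$. Lemma~\ref{lem:toggle}, with $\cK$ computed in the random graph, gives
\[
|F''(t)|\lesssim\frac\mu{hd^2}\,\E\sum_{e,e'}\cK(e,e')\lesssim\frac\mu{d^2}\|m\|_2^2,
\]
where the sum is over switchable edges and the last step uses $\|\cK\|_{\mathrm{op}}\lesssim1$.

Let the girth tend to infinity with $d$ fixed. Then $F(0)\to2k'm_*$ and $F(1)\to2\sum_o\bar M_o$. The factorial decay in Lemma~\ref{lem:N} is summable against the growth of balls, so $F'(0)\to|E_+|\lambda_+-|E_-|\lambda_-$. Here $\lambda_-$ is $\delta_e\E\cM$ for an edge of the $d$-regular tree, and $\lambda_+$ is its value for an edge joining two disjoint $d$-regular trees.

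The second configuration arises from the first by adding one edge, leading to a new branch, at each end of $e$. Thus $\lambda_+-\lambda_-$ is a sum of two mixed differences. Lemma~\ref{lem:toggle}, applied to finite truncations, gives $|\lambda_+|\lesssim\mu/d$ and $|\lambda_+-\lambda_-|\lesssim\mu/d^2$. Taylor's formula and \eqref{eq:edits} complete the proof.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:tight}}
\begin{IEEEproof}
We work with the original system \eqref{eq:sde}, in which no item is frozen. The Brascamp-Lieb inequality \cite{BrL} states that, under a density $e^{-\Psi}$ with positive definite Hessian, $\Var F\le\E[\nabla F^T(\nabla^2\Psi)^{-1}\nabla F]$. For the posterior, the Hessian is $\operatorname{diag}(V''(\theta_x))$ plus a Laplacian.

Let $J(o,x)=\partial\theta_o(T/2)/\partial\theta_x(0)$, with $W$ and $B$ held fixed. Differentiating \eqref{eq:sde} shows that $J$ is the transition matrix of a random walk run backward in time. The walk crosses $xy$ at rate $w(\theta_x(t)-\theta_y(t))/d$, and is killed at rate $V''(\theta_x(t))/d$. In particular $J\ge0$, and its row and column sums are at most $1$. By \eqref{eq:gap}, Brascamp-Lieb, Jensen and Cauchy-Schwarz,
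\begin{equation}\label{eq:BL}
\RB(G)-Q(G)\le\E\sum_{o,x}\frac{\phi'(\theta_o(T/2))^2J(o,x)^2}{V''(\theta_x)}\le\Big(Ck\,\E\sum_{o,x}J(o,x)^2\Big)^{1/2}.
\end{equation}
The last step uses $J(o,x)^2\le J(o,x)$, the row and column sums, and the finiteness of $\E\phi'(\theta_x)^8$ and $\E V''(\theta_x)^{-4}$.

Removing the killing only increases $J$, and makes all its propagators doubly stochastic. Split $J(o,\cdot)$ according to the number of jumps. The first $L$ jumps follow a given path at given times with density at most $d^{-L}$, and the later evolution is a positive contraction of $\ell^2$. So the part with at least $L$ jumps has $\ell^2$ norm at most $T^L\nu_o$. The other part has squared norm at most the probability $p_o$ of fewer than $L$ jumps.

Call $x$ \emph{slow} at time $t$ if its total jump rate is below $\kappa^{-2}/4$. This requires $|\theta_y(t)|>\log\kappa$ at $x$ or at a neighbor, which has probability at most $Cd\kappa^{-\beta}$ by stationarity. By double stochasticity, the expected time spent at slow vertices, summed over starting points, is at most $CkTd\kappa^{-\beta}$. A walk that spends less than $T/4$ at slow vertices accumulates jump intensity at least $\kappa/16$. Hence
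\[
\sum_o\E p_o\le Ckd\kappa^{-\beta}+k\,\mathbb P[\mathrm{Poisson}(\kappa/16)<L]=O(kd^{-2A-2}).
\]
By \eqref{eq:walks}, $\sum_oT^{2L}\nu_o^2\lesssim\gamma+kd^{-L}$. Substituting both estimates into \eqref{eq:BL} proves the proposition.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{BT} R. A. Bradley and M. E. Terry, ``Rank analysis of incomplete block designs: I. The method of paired comparisons,'' \emph{Biometrika}, vol. 39, 1952.
\bibitem{CD} F. Caron and A. Doucet, ``Efficient Bayesian inference for generalized Bradley-Terry models,'' \emph{J. Comput. Graph. Statist.}, vol. 21, 2012.
\bibitem{APT} M. Alsan, R. Prasad, and V. Y. F. Tan, ``Lower bounds on the Bayes risk of the Bayesian BTL model with applications to comparison graphs,'' arXiv:1709.09676, 2017.
\bibitem{HOX} B. Hajek, S. Oh, and J. Xu, ``Minimax-optimal inference from partial rankings,'' in \emph{Proc. NIPS}, 2014.
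\bibitem{Shah} N. B. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran, and M. J. Wainwright, ``Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence,'' \emph{J. Mach. Learn. Res.}, vol. 17, 2016.
\bibitem{HOS} J. Hendrickx, A. Olshevsky, and V. Saligrama, ``Minimax rate for learning from pairwise comparisons in the BTL model,'' in \emph{Proc. ICML}, 2020.
\bibitem{HLX} R. Han, Y. Luo, and Y. Xu, ``Bradley-Terry model under general comparison graphs,'' arXiv:2610.06237, 2026.
\bibitem{YM} Y. Yang and C. Ma, ``Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs,'' arXiv:2610.09030, 2026.
\bibitem{GSZ} C. Gao, Y. Shen, and A. Y. Zhang, ``Uncertainty quantification in the Bradley-Terry-Luce model,'' \emph{Inf. Inference}, vol. 12, 2023.
\bibitem{GS} U. Gra{\ss}hoff and R. Schwabe, ``Optimal design for the Bradley-Terry paired comparison model,'' \emph{Stat. Methods Appl.}, vol. 17, 2008.
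\bibitem{KRS} T. Kahle, F. R\"ottger, and R. Schwabe, ``The semi-algebraic geometry of saturated optimal designs for the Bradley-Terry model,'' arXiv:1901.02375, 2019.
\bibitem{OBO} B. Osting, C. Brune, and S. J. Osher, ``Optimal data collection for informative rankings expose well-connected graphs,'' \emph{J. Mach. Learn. Res.}, vol. 15, 2014.
\bibitem{Paterson} L. Paterson, ``Circuits and efficiency in incomplete block designs,'' \emph{Biometrika}, vol. 70, 1983.
\bibitem{McKay} B. D. McKay, ``Spanning trees in regular graphs,'' \emph{European J. Combin.}, vol. 4, 1983.
\bibitem{BC} R. A. Bailey and P. J. Cameron, ``Combinatorics of optimal designs,'' in \emph{Surveys in Combinatorics 2009}. Cambridge Univ. Press, 2009.
\bibitem{ZK} L. Zdeborov\'a and F. Krzakala, ``Statistical physics of inference: Thresholds and algorithms,'' \emph{Adv. Phys.}, vol. 65, 2016.
\bibitem{HS} B. Helffer and J. Sj\"ostrand, ``On the correlation for Kac-like models in the convex case,'' \emph{J. Stat. Phys.}, vol. 74, 1994.
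\bibitem{DGI} J.-D. Deuschel, G. Giacomin, and D. Ioffe, ``Large deviations and concentration properties for $\nabla\varphi$ interface models,'' \emph{Probab. Theory Related Fields}, vol. 117, 2000.
\bibitem{BL} Y. Bilu and N. Linial, ``Lifts, discrepancy and nearly optimal spectral gap,'' \emph{Combinatorica}, vol. 26, 2006.
\bibitem{Ruozzi} N. Ruozzi, ``The Bethe partition function of log-supermodular graphical models,'' in \emph{Proc. NIPS}, 2012.
\bibitem{Csikvari} P. Csikv\'ari, ``Lower matching conjecture, and a new proof of Schrijver's and Gurvits's theorems,'' \emph{J. Eur. Math. Soc.}, vol. 19, 2017.
\bibitem{Bollobas} B. Bollob\'as, ``A probabilistic proof of an asymptotic formula for the number of labelled regular graphs,'' \emph{European J. Combin.}, vol. 1, 1980.
\bibitem{BrL} H. J. Brascamp and E. H. Lieb, ``On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{J. Funct. Anal.}, vol. 22, 1976.
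\end{thebibliography}
\end{document}
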